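# Coevolution of trustful buyers and strategic sellers: how forgiving can a reputation system be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reputation systems allow strangers to trade. Evolutionary accounts of their success usually assume that a seller always ships or always cheats, although a real seller can watch its score and cheat when it can afford to. We analyze the trust game with fixed roles when sellers may condition on their whole trading history. Populations are infinite, and scores equilibrate before strategies change.

We first establish a limit to forgiveness. If scores are ordered and buyers do not prefer lower scores, buyers can gain from trade in equilibrium only if a bad rating can cost at least one good rating to repair. Image scoring lies exactly on this limit. With two scores, faster forgiveness leaves only the uncooperative equilibrium, whereas slower forgiveness gives stable cooperation when errors are small.

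We then construct a system that displays one bit and makes cooperation emerge, for any positive fraction of attentive raters and any rating error below 1/2. Under the replicator dynamics, both sides earn nearly the full cooperative payoff on average over time, whichever manipulative strategies are present. This holds from every initial state in which six basic strategies have frequency at least $\gamma$, provided that the buyers' implementation error is small in terms of $\gamma$ and the gain from trade.

Finally, where image scoring supports cooperation, arbitrarily small persistent fluctuations in demand let the two unconditional seller types eliminate all other strategies based on a seller's own history.

## Introduction

A buyer in an online marketplace pays a stranger and then waits for the item. The seller can keep the money and ship nothing, and a market in which such behavior is common unravels [1]. The standard remedy is reputation, which makes a dishonest seller lose future customers [2].

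Masuda and Nakamura [3] gave an evolutionary account of this remedy. In their model, buyers and sellers form separate populations, and each seller's last rating is displayed, a rule known as image scoring [4]. They proved that a cooperative equilibrium is locally stable when enough buyers rate attentively, and they measured its basin numerically. Chiba-Okabe and Plotkin [5] studied a related model with a profit-seeking platform. In both models, an active seller either always ships or always cheats.

This restriction matters. In the donation game, image scoring is undermined by players who attend to their own scores [6]. In asymmetric interactions, a trustee may alternately build and exploit a reputation [7, 8].

Economic theory admits such sellers but concentrates on equilibria. Dellarocas [9] showed, in a model with prices, that one binary rating can be as efficient as a long record, although noise in public signals bounds the attainable efficiency [10]. Bhaskar and Thomas [11] showed that fully displayed bounded records support no purifiable equilibrium with trust, whereas coarse records can. Ekmekci [12] designed rating systems that have a good equilibrium when some sellers may be committed to a fixed behavior. Pei [13] obtained good outcomes in all equilibria under short memories. He assumed a commitment type and strictly supermodular payoffs, which the trust game does not have.

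These studies leave three questions open. Which reputation systems sustain trust against strategic sellers? Can trust emerge among such sellers from a population far from equilibrium? Why should sellers have the fixed characters that evolutionary models give them?

We address these questions in the model of [3], enlarged to arbitrary finite reputation systems and history-dependent sellers. Theorem 1 limits how forgiving an ordered system can be when buyers do not prefer lower scores. Theorem 2 shows that the limit is sharp. Theorem 3 gives a system under which nearly full cooperation emerges when the buyers' implementation error is small and six basic strategies are not initially too rare. Theorem 4 shows that, under image scoring, fluctuating demand selects fixed characters among sellers who respond only to their own histories.

## Model

### Trust game

There are infinite populations of buyers and sellers. In each round, every seller meets a random buyer. If the buyer declines, both obtain 0. If the buyer buys, the seller cooperates (C), giving both $r\in(0,1)$, or defects (D), obtaining 1 and leaving the buyer with $-1$.

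Each sale produces a good or bad rating. As in [3], a fraction $\theta\in(0,1]$ of buyers rate according to the seller's action, and the others intend to give a good rating. Each rating is reversed with probability $\mu\in(0,1/2)$. The probabilities of a bad rating after C and D are therefore
$$p=\mu,\qquad q=\mu+\theta(1-2\mu),$$
and $0<p<q\le1-p$. We set $\Delta=(1-r)/(q-p)$.

### Reputation systems

A reputation system consists of a finite set of scores, two stochastic matrices $K_+$ and $K_-$, and a label $\ell(s)$ for each score $s$. A good rating updates the score by $K_+$ and a bad rating by $K_-$. The score does not change without a sale. The seller knows its score, whereas buyers see only the label. We assume that $K_++K_-$ is irreducible and write
$$K_{\rm C}=(1-p)K_++pK_-,\qquad K_{\rm D}=(1-q)K_++qK_-.$$

A *binary system* has two scores, G and B, which are also its labels. A bad rating turns G into B with probability $\alpha\in(0,1]$. A good rating turns B into G with probability $\beta\in(0,1]$. Otherwise, the score is unchanged. Image scoring is the case $\alpha=\beta=1$.

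### Strategies

A buyer's strategy $j$ assigns a purchase probability $b^j_\ell\in\{\epsilon,1-\epsilon\}$ to each label, where $\epsilon\in(0,1/2)$ is the implementation error. We set $\kappa=1-2\epsilon$. With two labels, the strategies are Buy (accept both), Disc (accept only G), AntiDisc (accept only B), and NoBuy. Given frequencies $y_j$, let
$$b_\ell=\sum_jy_jb^j_\ell,\qquad w_\ell=1/b_\ell,\qquad w(s)=w_{\ell(s)}.$$

A seller's strategy chooses each action, possibly at random, from its current score and the scores, actions, and ratings of its earlier sales. We require only that the frequency of each pair (score, action) among its sales converges almost surely to a constant $f(s,a)$. We call $f$ the *flow* of the strategy. An omitted argument is summed over, and a label used as an argument is summed over its scores.

By the martingale strong law, a flow satisfies
$$f(s')=\sum_{s,a}f(s,a)K_a(s,s').\tag{1}$$
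Conversely, a probability vector satisfying (1) has $f(s)>0$ for all $s$ and is the flow of the strategy that defects at $s$ with probability $f(s,{\rm D})/f(s)$. The flows form a polytope. Its vertices are the flows of the *pure* strategies, which fix one action for each score [14, Ch. 8].

The sellers use a finite set of strategies $i$, with frequencies $x_i$. The set is *complete* if it contains all pure strategies. We also write C and D for the two unconditional strategies.

## Results

### Payoffs

Following [3], we use long-run payoffs per round, calculated at fixed strategy frequencies. Define
$$g(f)=rf({\rm C})+f({\rm D}),\qquad W(f)=\sum_sf(s)w(s),\qquad F(s,a)=\sum_i\frac{x_if_i(s,a)}{W(f_i)}.$$
Thus $F$ counts sales per round, and $\sum_\ell w_\ell F(\ell)=1$.

**Proposition 1:**

(a) A seller with flow $f$ earns $P(f)=g(f)/W(f)$. A buyer with strategy $j$ earns $\sum_\ell b^j_\ell u_\ell$, where
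$$u_\ell=w_\ell\,[\,rF(\ell,{\rm C})-F(\ell,{\rm D})\,].$$

(b) If $f=\sum_k\nu_kf_k$ is a convex combination of flows, then $P(f)$ is the harmonic mean of the $P(f_k)$ with weights $\nu_kg(f_k)/g(f)$. These weights do not depend on the buyers.

(c) Let $v=\max_fP(f)$. There is a function $h$ on the scores such that $U=K_+h-h$ and $V=h-K_-h$ satisfy
$$v\,w(s)=\max\{\,r+(1-p)U(s)-pV(s),\ \ 1+(1-q)U(s)-qV(s)\,\}.\tag{2}$$
For any such $h$, a flow earns $v$ if and only if it uses C only where $U+V\ge\Delta$ and D only where $U+V\le\Delta$.

Write $P_i=P(f_i)$. The mean payoffs are $\overline{P^{\rm s}}=rF({\rm C})+F({\rm D})$ for sellers and $\overline{P^{\rm b}}=rF({\rm C})-F({\rm D})$ for buyers. The replicator dynamics are
$$\dot x_i=x_i\big(P_i-\overline{P^{\rm s}}\big),\qquad \dot y_j=y_j\big(b^j\cdot u-\overline{P^{\rm b}}\big).$$
In particular,
$$y_j(t)\propto y_j(0)\,e^{b^j\cdot z(t)},\qquad\text{where } z_\ell(t)=\int_0^tu_\ell.\tag{3}$$

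An *equilibrium* is a state in which every strategy in use earns the largest payoff available to its population. It is *cooperative* if $\overline{P^{\rm b}}>0$. In the *uncooperative* equilibrium, all sellers defect and every $b_\ell$ equals $\epsilon$.

In equilibrium, $u_\ell>0$ forces $b_\ell=1-\epsilon$, and $u_\ell<0$ forces $b_\ell=\epsilon$. We repeatedly use the following consequence:
$$b_\ell<1-\epsilon\ \Rightarrow\ F(\ell,{\rm D})>0,\qquad b_\ell>\epsilon\ \Rightarrow\ F(\ell,{\rm C})>0.\tag{4}$$

### Proof of Proposition 1

We may let the seller choose its next action immediately after each sale. The wait for the next sale is geometric with mean $w(s)$, whichever action is chosen. By the strong law, the seller spends $W(f)$ rounds per sale, of which $f(s,a)w(s)$ are spent at score $s$ with action $a$ chosen. This gives $P(f)$. It also shows that a buyer meets label $\ell$ and action $a$ with probability $w_\ell F(\ell,a)$, which completes (a). Part (b) follows from the linearity of $g$ and $W$.

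For (c), consider the Markov decision process with rewards $r-vw(s)$ for C and $1-vw(s)$ for D. Its optimal average reward is $\max_f[g(f)-vW(f)]=0$. Equation (2) is its optimality equation, which has a solution because every stationary policy is irreducible [14, Sec. 8.4].

The first entry in (2) exceeds the second by $(q-p)(U+V-\Delta)$. Multiply the shortfall of each entry from the maximum by $f(s,a)$ and sum. By (1), the result is $vW(f)-g(f)$, which proves the last claim. ∎

### The limit to forgiveness

Call a system *ordered* if its scores are partially ordered with a greatest element $\hat s$, and

- a good rating leads to an equal or higher score, and a bad rating to an equal or lower score;
- $K_+$ and $K_-$ map nondecreasing functions to nondecreasing functions.

Binary systems, capped counters, and capped streaks of good ratings are ordered. So is the list of the last $k$ ratings, if lists are compared by the number of good ratings among the latest $j$ for every $j\le k$.

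Let $H(s)$ be the expected number of sales that a C seller needs to reach $\hat s$ from $s$. On the way, it collects $(1-p)H(s)$ good ratings on average. The *repair cost*
$$R=(1-p)\max_s\,[K_-H(s)-H(s)]$$
is the largest expected number of additional good ratings that one bad rating makes necessary. A binary system has $R=\alpha/\beta$, so image scoring has $R=1$.

**Theorem 1:** Consider an ordered system with any labels and a complete strategy set. Suppose that there is a cooperative equilibrium in which $b_{\ell(s)}$ is nondecreasing in $s$.

(a) The repair cost satisfies $R\ge1$.

(b) If $K_+$ and $K_-$ are deterministic and every score has its own label, the equilibrium lies on a segment of equilibria. Hence it is not asymptotically stable.

Neither conclusion depends on the number of scores or on $r$, $\mu$, $\theta$, and $\epsilon$.

### Proof of Theorem 1

We can take $h$ to be nondecreasing. Indeed, the rewards in the proof of Proposition 1 are nondecreasing in $s$, so the discounted Bellman operator preserves nondecreasing functions. A solution of (2) is obtained as a limit of normalized discounted value functions. It follows that $U,V\ge0$ and $U(\hat s)=0$.

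The function $w$ is not constant. Otherwise, only D would be optimal, and $\overline{P^{\rm b}}$ would be negative.

*Part (a).* By (4), defection occurs at some score where $w$ takes its maximum $w_{\max}$. There, $U\le U+V\le\Delta$, so (2) gives
$$v\,w_{\max}\le1+(1-q)\Delta=r+(1-p)\Delta.$$
Inserting this bound in (2), we obtain $h\ge K_{\rm C}h-(1-p)\Delta$ at every score. Iterating until $\hat s$ is reached yields $h(s)\ge h(\hat s)-(1-p)\Delta H(s)$. Therefore,
$$V(\hat s)\le(1-p)\Delta\,K_-H(\hat s)\le R\Delta.$$
If $F(\hat s,{\rm C})>0$, then $V(\hat s)\ge\Delta$, and $R\ge1$ follows.

Suppose instead that $F(\hat s,{\rm C})=0$. Away from $\hat s$, we have $K_{\rm C}H-H=-1$. The identity
$$K_{\rm D}=\frac{1-q}{1-p}K_{\rm C}+\frac{q-p}{1-p}K_-$$
then gives $K_{\rm D}H-H\le(q-p)R/(1-p)^2\le R$, because $q-p\le1-2p$. At $\hat s$, we have $K_{\rm D}H-H=qK_-H(\hat s)\le R$. Since $F$ satisfies (1),
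$$0=\sum_{s,a}F(s,a)\,[K_aH(s)-H(s)]\le-F({\rm C})+RF({\rm D}).$$
A cooperative equilibrium has $F({\rm D})<rF({\rm C})$. Hence $R\ge1/r>1$.

*Part (b).* Denote the successors of $s$ by $s^+$ and $s^-$. Some $u_\ell$ is positive, so monotonicity gives $b_{\hat s}=1-\epsilon$. By (4), C is used at $\hat s$. Thus $V(\hat s)\ge\Delta$ and $vw(\hat s)=r-pV(\hat s)$.

From any score, some sequence of ratings leads to $\hat s$. By monotonicity, so does the sequence of equally many good ratings. Because $w$ is not constant, there is a score $s$ with $b_s<1-\epsilon$ and $b_{s^+}=1-\epsilon$. Defection occurs at $s$ by (4). Since $s^+\ge s$,
$$V(s^+)=h(s^+)-h\big((s^+)^-\big)\le h(s^+)-h(s^-)\le\Delta.$$
Equation (2) now gives $vw(\hat s)=vw(s^+)\ge r-p\Delta$. Therefore $V(\hat s)=\Delta$, and both actions are optimal at $\hat s$.

Let $\phi(s)=F(s,{\rm D})/F(s)$, and change $\phi(\hat s)$ to a different value in $[0,r/(1+r)]$. The resulting flow is optimal, so it is a convex combination $\sum_k\nu_kf_k$ of optimal pure flows. The population $x'_k\propto\nu_kW(f_k)$ realizes the new defection probabilities, so $x'\ne x$. It preserves the sign of $u_s$ for $s\ne\hat s$ and has $u_{\hat s}\ge0$. With the buyers unchanged, every point between $x$ and $x'$ is an equilibrium. ∎

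### Binary systems

The bound in Theorem 1 is sharp, and the outcome changes abruptly at $R=1$. For $R\ge1$, consider the condition
$$\rho\equiv\frac{r-pR\Delta}{r+(1-p)\Delta}>\frac{\epsilon}{1-\epsilon}.\tag{5}$$
For fixed $r$, $\theta$, and $R$, it holds when $\mu$ and $\epsilon$ are small. For $R=1$, it is the condition for cooperation in [3].

**Theorem 2:** Consider a binary system and a complete strategy set.

(a) If $R<1$, the uncooperative equilibrium is the only equilibrium.

(b) If $R\ge1$ and (5) holds, the cooperative equilibria are the states with $u_{\rm G}>0$ and
$$b_{\rm G}=1-\epsilon,\qquad b_{\rm B}=\rho(1-\epsilon),\qquad u_{\rm B}=0\tag{6}$$
in which, if $R>1$, no seller defects at G.

(c) If $R>1$ and (5) holds, cooperative equilibria exist and all yield the same payoffs. Each one at which sellers differ in their defection probabilities at B is Lyapunov stable, and all nearby orbits converge to cooperative equilibria. If the strategy set consists of the four pure strategies, the cooperative equilibrium is unique and asymptotically stable.

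Under image scoring, the defection probability at G can take any value below $r/(1+r)$ in equilibrium. The cooperative equilibrium of [3], in which C and D have frequencies $q/(p+q)$ and $p/(p+q)$, is one point of this continuum. We call it the *MN equilibrium*. At other points, the buyers' payoff is arbitrarily close to zero. If any positive fraction of bad ratings is discarded, the whole continuum disappears.

### Proof of Theorem 2

#### Equilibria

With $h_0=h({\rm G})-h({\rm B})$, Eq. (2) reads
$$vw_{\rm G}=\max\{r-p\alpha h_0,\ 1-q\alpha h_0\},\qquad vw_{\rm B}=\max\{r+(1-p)\beta h_0,\ 1+(1-q)\beta h_0\}.$$
Cooperation is optimal at G when $\alpha h_0\ge\Delta$ and at B when $\beta h_0\ge\Delta$. The ratio $b_{\rm B}/b_{\rm G}$ is strictly decreasing in $h_0$ and equals 1 at $h_0=0$. If $R\ge1$, it equals $\rho$ at $h_0=\Delta/\beta$.

Let $R<1$. If C is used at G, then $\beta h_0>\alpha h_0\ge\Delta$, so nobody defects at B. By (4), $b_{\rm B}=1-\epsilon$, which gives the contradiction $h_0\le0$. Thus C is not used at G, and $b_{\rm G}=\epsilon$. Again $h_0\le0$, so everyone defects. This proves (a).

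Let $R\ge1$. A cooperative equilibrium has $h_0>0$ and some $u_\ell>0$, so $b_{\rm B}<b_{\rm G}=1-\epsilon$. Defection therefore occurs at B, which gives $\beta h_0\le\Delta$ and $b_{\rm B}\ge\rho(1-\epsilon)>\epsilon$. Hence C is also used at B, and $\beta h_0=\Delta$. This proves (6) and $u_{\rm G}>0$. Because $\alpha h_0=R\Delta$, the optimal flows are all flows if $R=1$, and those that never defect at G if $R>1$. Both directions of (b) follow.

#### A stability criterion

We use the generalized principle of linearized stability [15]. Suppose that a rest point of a smooth vector field lies on a smooth $d$-dimensional manifold of rest points, and that all but $d$ eigenvalues of its Jacobian have negative real parts. Then it is Lyapunov stable, and every nearby orbit converges to a point of the manifold.

Consider an equilibrium of the form in (b). The following argument does not require completeness. Put
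$$a_i=\frac{rf_i({\rm B},{\rm C})-f_i({\rm B},{\rm D})}{g(f_i)},\qquad c_i=\frac{f_i({\rm B})}{g(f_i)},\qquad m=\sum_ix_ia_i,\qquad\Gamma=-\sum_ix_ia_ic_i.$$
The replicator equation for sellers yields the exact identity
$$b_{\rm B}u_{\rm B}=\sum_ix_iP_ia_i=\dot m+\overline{P^{\rm s}}\,m.\tag{7}$$

AntiDisc, NoBuy, and the nonoptimal seller strategies contribute negative eigenvalues. Consider the face spanned by the remaining strategies, and let $e$ be the deviation of $w_{\rm B}$ from its equilibrium value. On this face, $1/P_i=1/v+c_ie$. The equations $e=m=0$ define a manifold of rest points of codimension two in the affine hull of the face. By (7), the linearization transverse to it is
$$\dot m=v^2\Gamma e,\qquad\dot e=-k\,(v^2\Gamma e+vm),$$
where $k=\kappa^2w_{\rm B}^3\,y_{\rm Buy}y_{\rm Disc}>0$. Its trace is $-kv^2\Gamma$ and its determinant is $kv^3\Gamma$. The principle therefore applies whenever $\Gamma>0$.

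#### Slow forgiveness

Let $R>1$. An optimal flow is determined by its defection probability $\phi_i$ at B. By (1), $f_i({\rm B})/f_i({\rm G})$ increases strictly with $\phi_i$. So does $c_i=f_i({\rm B})/(vW(f_i))$. Moreover, $a_i=c_i[r-(1+r)\phi_i]$.

Let $c^*$ be the value of $c_i$ at $\phi^*=r/(1+r)$. Because $m=0$,
$$\Gamma=-\sum_ix_ia_i(c_i-c^*).\tag{8}$$
This is positive unless every strategy in use has $\phi_i=\phi^*$.

The two optimal pure strategies have $\phi_i=0$ and $\phi_i=1$, and exactly one mixture of them has $m=0$. Finally, all cooperative equilibria have the same $w$ and the same aggregate defection probabilities, 0 at G and $\phi^*$ at B. They therefore have the same payoffs. ∎

### Emergence of cooperation

Theorem 2 is local, and it requires sufficiently accurate ratings. We now remove both restrictions. Call a system with labels G and B *reliable* if
$$f({\rm G},{\rm D})\le\epsilon^3\ \text{ for every flow } f,\qquad f_{\rm C}({\rm B})\le\epsilon^3.$$
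In words, no seller can cheat often under G, and a C seller is seldom labeled B. The definition does not assume that buyers avoid B or that honesty pays.

**Theorem 3:**

(a) A reliable system exists for all $\mu,\epsilon\in(0,1/2)$ and $\theta\in(0,1]$. It can be chosen to be ordered. Alternatively, it can be chosen to ignore the ratings received under B.

(b) For every $r\in(0,1)$ and $\gamma>0$, there are $\epsilon_0>0$ and $A$, depending only on $r$ and $\gamma$, with the following property. Take $\epsilon\le\epsilon_0$, any reliable system, and any finite set of seller strategies containing C and D. Suppose that C, D, and the four buyer strategies each have initial frequency at least $\gamma$. Then $b_{\rm G}\to1-\epsilon$, and for all $t\ge0$,
$$\int_0^t\overline{P^{\rm s}}\ \ge\ \int_0^t\overline{P^{\rm b}}\ \ge\ rt-A(1+\epsilon t).$$

(c) Suppose in addition that ratings under B are ignored, that the strategy set is complete, and that every strategy is initially present. Then the orbit converges to an equilibrium in which both sides earn at least $r-A\epsilon$.

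The constants do not depend on the rating noise, the number of scores, or the number and complexity of the seller strategies. Some restriction on the initial state is unavoidable, because the uncooperative equilibrium is locally attracting under every system.

### Proof of Theorem 3

#### Construction

Let $\zeta=\epsilon^3(q-p)$. Take scores $0,\dots,n$, and give the label B only to 0. The score changes as follows.

- At $s\ge1$, a bad rating lowers the score by one.
- At $1\le s<n$, a good rating raises it by one with probability $(1+\zeta)p/(1-p)$. This is at most 1 because $\zeta\le1-2p$.
- At 0, the score rises to 1 with probability $\zeta p$. In the ordered version, this can happen only after a good rating. In the other version, it can happen after either rating.

By (1), upward and downward moves are equally frequent under any flow. Therefore,
$$pf({\rm G})+(q-p)f({\rm G},{\rm D})\le(1+\zeta)pf({\rm G})+\zeta p,$$
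and $f({\rm G},{\rm D})\le2\zeta p/(q-p)\le\epsilon^3$.

For the C seller, balance across each step gives $f_{\rm C}(s+1)=(1+\zeta)f_{\rm C}(s)$ for $1\le s<n$, and $f_{\rm C}(0)\le2f_{\rm C}(1)/\zeta$. Hence $f_{\rm C}({\rm B})\le2\zeta^{-1}(1+\zeta)^{1-n}$, which is at most $\epsilon^3$ for large $n$. This proves (a).

Below, $\epsilon\le1/4$, so $\kappa\ge1/2$. The constants $A_1,A_2,\dots$ depend only on $r$ and $\gamma$.

#### Cooperation under B is rare

Sellers who cooperate under B encourage buyers to accept that label, which opens the market to defectors. We first bound their total influence.

Reliability and $1\le w\le1/\epsilon$ give
$$P_{\rm C}\ge rb_{\rm G}-\epsilon^2,\qquad P_{\rm D}\ge b_{\rm B}-\epsilon^2,\qquad r\epsilon\le P_i\le1.\tag{9}$$
Fix a strategy $i$. Let $\lambda_1,\dots,\lambda_4$ be the shares of $g(f_i)$ earned from (G, C), (B, D), (B, C), and (G, D), respectively. Then
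$$\frac1{P_i}=\frac{\lambda_1}{rb_{\rm G}}+\frac{\lambda_2}{b_{\rm B}}+\frac{\lambda_3}{rb_{\rm B}}+\frac{\lambda_4}{b_{\rm G}}.$$
Multiply by $P_i$, drop the last term, and add $[\lambda_1rb_{\rm G}+(\lambda_2+\lambda_3)b_{\rm B}]/P_i$ to both sides. The inequalities $X+1/X\ge2$ and $X+1/(rX)\ge2/\sqrt r$ yield
$$1+\frac{\lambda_1rb_{\rm G}+(\lambda_2+\lambda_3)b_{\rm B}}{P_i}\ge2-2\lambda_4+2\chi\lambda_3,\qquad\chi\equiv r^{-1/2}-1>0.$$
Using (9) and $\lambda_4P_i\le\epsilon^3$, we obtain
$$P_i\le\lambda_1P_{\rm C}+(1-\lambda_1)P_{\rm D}-2\chi\lambda_3P_i+2\epsilon^2.\tag{10}$$

Strategy $i$ contributes $x_i\lambda_3P_i$ to $rF({\rm B},{\rm C})$. If $\lambda_3<2\epsilon/(\chi r)$, this contribution is at most $2\epsilon x_i/(\chi r)$.

Otherwise, $\chi\lambda_3P_i\ge2\epsilon^2$ at all times. Put $\xi_i=x_i/(x_{\rm C}^{\lambda_1}x_{\rm D}^{1-\lambda_1})\ge x_i$. By (10), $\dot\xi_i\le-\chi\lambda_3P_ix_i$. The integral of the contribution over all time is then at most $\xi_i(0)/\chi\le x_i(0)/(\chi\gamma)$.

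Summing over $i$ gives
$$\int_0^tF({\rm B},{\rm C})\le A_1(1+\epsilon t).\tag{11}$$

#### Defection is rare

Let $\Lambda_\ell=e^{\kappa z_\ell}/(1+e^{\kappa z_\ell})$, and let $\sigma_\ell$ be the fraction of buyers who accept $\ell$. Thus $b_\ell=\epsilon+\kappa\sigma_\ell$. Since $\gamma\le y_j(0)\le1$, Eq. (3) implies
$$\gamma\Lambda_\ell\le\sigma_\ell\le\Lambda_\ell/\gamma,\qquad1-\sigma_\ell\le(1-\Lambda_\ell)/\gamma.\tag{12}$$
In particular, $\gamma(1-\epsilon w_{\rm B})\le\Lambda_{\rm B}w_{\rm B}\le2/\gamma$.

The function $\psi=\kappa^{-1}\log(1+e^{\kappa z_{\rm B}})$ is at least $z_{\rm B}^+\equiv\max(z_{\rm B},0)$. Using $w_{\rm B}F({\rm B},{\rm D})\le1$, we find
$$\dot\psi=\Lambda_{\rm B}u_{\rm B}\le\frac2\gamma F({\rm B},{\rm C})-\gamma F({\rm B},{\rm D})+\gamma\epsilon.$$
Integrating, and using (11) and $F({\rm G},{\rm D})\le\epsilon^3$, we obtain
$$z_{\rm B}^+(t)+2\int_0^tF({\rm D})\le A_2(1+\epsilon t).\tag{13}$$

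#### Buyers come to trust G

Because $x_{\rm C}(t)\le1$, we have $\int_0^t(P_{\rm C}-\overline{P^{\rm s}})\le\log(1/\gamma)$. Combine this with (9), (13), and $\overline{P^{\rm b}}=\overline{P^{\rm s}}-2F({\rm D})$ to get
$$\int_0^t\overline{P^{\rm b}}\ge r\int_0^tb_{\rm G}-A_3(1+\epsilon t).\tag{14}$$
On the other hand, (3) gives
$$\int_0^t\overline{P^{\rm b}}=\log\sum_jy_j(0)e^{b^j\cdot z(t)}\le z_{\rm G}^+(t)+z_{\rm B}^+(t).$$
Therefore,
$$z_{\rm G}^+(t)\ge r\int_0^tb_{\rm G}-A_4(1+\epsilon t).$$

While $z_{\rm G}\ge-1$, Eq. (12) gives $b_{\rm G}\ge\gamma/8$. Choose $\epsilon_0$ with $A_4\epsilon_0\le r\gamma/16$. Then, up to the first time $t_1$ at which $z_{\rm G}=-1$,
$$z_{\rm G}^+(t)\ge r\gamma t/16-A_4.\tag{15}$$
Reliability gives $u_{\rm G}\ge-\epsilon^2$, so $t_1\ge\epsilon^{-2}$. If $\epsilon_0$ is small enough, a finite $t_1$ contradicts (15). Hence (15) holds for all $t$.

By (12), $1-\epsilon-b_{\rm G}$ tends to zero exponentially, and its integral is at most $A_5$. Substitution in (14) proves (b).

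#### Convergence

Under the assumptions of (c), suppose that $f_i({\rm B},{\rm C})>0$. Replacing cooperation under B by defection gives a flow $f'$ with the same $W$ and a larger $g$. Thus $P(f')-P_i$ is bounded below by a positive constant.

By Proposition 1(b), $P(f')$ is at most a fixed weighted arithmetic mean of the payoffs of pure strategies. The ratio of $x_i$ to the corresponding geometric mean of their frequencies therefore decays exponentially, and so does $x_i$.

All other strategies always defect under B, so $u_{\rm B}$ eventually stays below a negative constant. Together with (15), this shows that the buyers converge exponentially to Disc. Each $P_i$ then converges exponentially, so $x$ converges to a mixture of best responses.

In the limit, $u_{\rm B}<0$, and $u_{\rm G}>0$ by (15). The limit is thus an equilibrium. Its payoffs equal the limiting time averages, which are bounded in (b). ∎

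**Remark.** Part (b) also covers sellers who watch the market, so that their flows vary with time. It suffices that one strategy with initial frequency at least $\gamma$ always earns a payoff $P_*\ge\max(P_{\rm C},P_{\rm D})$. Averaging (10) gives $\overline{P^{\rm s}}\le P_*-2\chi rF({\rm B},{\rm C})+2\epsilon^2$. The bound $\int_0^t(P_*-\overline{P^{\rm s}})\le\log(1/\gamma)$ then yields (11), and the rest of the proof is unchanged.

### Image scoring with fluctuating demand

Under image scoring, all seller strategies tie in a cooperative equilibrium. We show that fluctuations break this tie.

Add a common term $\omega(t)$ to the buyer's payoff from every purchase. We say that $\omega$ *fluctuates* if it is bounded and Lipschitz, and there are $L,\omega_0>0$ such that $\omega$ both rises and falls by at least $\omega_0$ within every interval of length $L$. Any nonconstant periodic Lipschitz function qualifies, however small its amplitude.

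Call a strategy *inconsistent* if its defection rate $d_i=f_i({\rm D})$ lies strictly between 0 and 1. Every other strategy has the same flow as C or D.

**Theorem 4:** Consider image scoring under condition (5), with C, D, and any finite set of inconsistent strategies. Let $\omega$ fluctuate.

(a) Along every interior orbit, all inconsistent strategies die out exponentially fast.

(b) Take a state satisfying (6) in which C and D are present. Assume that it is the MN equilibrium, or that each strategy defects with the same probability under both labels. Then this state has a neighborhood with the following property. For every $\delta>0$, if $\sup|\omega|$ is small enough, all interior orbits starting there eventually stay within $\delta$ of the MN equilibrium.

(c) Take the four pure strategies and any $\delta>0$, and let $\sup|\omega|$ be small enough. If $\alpha$ is lowered slightly below 1, there is a nonempty open set of initial states whose orbits stay forever within $\delta$ of the MN equilibrium.

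Part (b) includes populations in which almost all sellers cheat with probability $r/(1+r)$ and buyers gain almost nothing. Fluctuations turn such a population into one with mostly honest sellers.

In part (c), $R<1$. The proof of Theorem 2(a) uses only the signs of the buyer's two payoffs, so it applies to every fixed value $|\omega|<r$. Trust therefore persists although the uncooperative equilibrium is the only equilibrium at every instant.

### Proof of Theorem 4

#### Elimination of inconsistent strategies

Under image scoring, $f_i({\rm B})=p+(q-p)d_i$. Both $g$ and $W$ are therefore affine in $d_i$. It follows that $P_i$ is the harmonic mean of $P_{\rm C}$ and $P_{\rm D}$, with weight $\lambda_i=r(1-d_i)/g(f_i)\in(0,1)$ on C. For $\xi_i=x_i/(x_{\rm C}^{\lambda_i}x_{\rm D}^{1-\lambda_i})$, this gives
$$\frac{d}{dt}\log\xi_i=-\frac{\lambda_i(1-\lambda_i)(P_{\rm C}-P_{\rm D})^2}{\lambda_iP_{\rm D}+(1-\lambda_i)P_{\rm C}}\le-\lambda_i(1-\lambda_i)(P_{\rm C}-P_{\rm D})^2.\tag{16}$$
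Because $x_i\le\xi_i$, it suffices to bound the integral of $(P_{\rm C}-P_{\rm D})^2$ away from zero over all intervals of length $L$.

By (3), an interior orbit lies in a compact invariant set of the form
$$y_{\rm Buy}\,y_{\rm NoBuy}=Q\,y_{\rm Disc}\,y_{\rm AntiDisc}\tag{17}$$
for some $Q>0$. We prove the bound uniformly over these sets for $Q$ in any compact subset of $(0,\infty)$.

If the bound fails, the Arzelà–Ascoli theorem provides a solution on $[0,L]$ that satisfies (17) and $P_{\rm C}\equiv P_{\rm D}$. Its forcing $\omega$ is Lipschitz and not monotone. Along this solution, $x$ is constant and $b_{\rm B}=\rho b_{\rm G}$. The encounter probabilities $w_\ell F(\ell,a)$ are then constant, so
$$\dot z=u^0+\omega(t)\,\pi$$
for constant vectors $u^0$ and $\pi$, with $\pi_\ell=w_\ell F(\ell)>0$.

By (5), $b^j_{\rm B}-\rho b^j_{\rm G}$ is negative for Disc and positive for the other three strategies. Hence $y_{\rm Disc}>0$, and $b_{\rm B}=\rho b_{\rm G}$ takes the form
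$$\Psi(z)\equiv B_1e^{\kappa z_{\rm B}}+B_2e^{-\kappa z_{\rm G}}+B_3e^{\kappa(z_{\rm B}-z_{\rm G})}=1.$$
Here $B_1$, $B_2$, and $B_3$ are positive multiples of the initial frequencies of Buy, NoBuy, and AntiDisc. They do not all vanish, so (17) gives $B_1+B_2>0$. The function $\Psi$ is convex and has nonzero gradient. It is strictly convex in the direction $\pi$.

If $u^0$ is parallel to $\pi$, then $z$ moves along a line in that direction. Strict convexity makes $z$ constant, and hence $\omega$ is constant.

Otherwise, $\dot z$ and $\pi$ are linearly independent. Since $\nabla\Psi\cdot\dot z=0$, the quantity $\nabla\Psi\cdot\pi$ never vanishes and has a fixed sign. Differentiating again gives
$$\dot\omega\,\nabla\Psi\cdot\pi=-\dot z^{\top}\nabla^2\Psi\,\dot z\le0$$
almost everywhere, so $\omega$ is monotone. Both cases are contradictions, which proves (a).

#### Selection of the MN equilibrium

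For $M>0$, let $\Omega_M$ be the set of states with $x_i\le Mx_{\rm C}^{\lambda_i}x_{\rm D}^{1-\lambda_i}$ for all inconsistent $i$. It is compact, and by (16) it is forward invariant for every $\omega$. Let $E_M$ be its subset defined by (6), evaluated at $\omega=0$. Both C and D are present throughout $E_M$. Otherwise, the sellers would be all C or all D, and $u_{\rm B}\ne0$.

Suppose that each strategy defects with the same probability under both labels. Then
$$c_i=\frac{p+(q-p)d_i}{r+(1-r)d_i},\qquad a_i=c_i\,[r-(1+r)d_i].$$
Condition (5) gives $r>p\Delta$, so $c_i$ increases strictly with $d_i$. As in (8), $\Gamma>0$ on $E_M$. The sign of $u_{\rm G}$ is that of $\sum_ix_ia_if_i({\rm G})/f_i({\rm B})$. This sum is positive by the same argument, because $f_i({\rm G})/f_i({\rm B})$ decreases strictly with $d_i$.

In particular, $\Gamma$ and $u_{\rm G}$ are positive at the MN equilibrium. For arbitrary strategies, they are therefore positive on $E_M$ when $M$ is small. In either case of (b), we can choose $M$ so that both are positive on $E_M$ and $\Omega_M$ is a neighborhood of the given state.

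For $\omega=0$, the stability criterion in the proof of Theorem 2 applies at each point of $E_M$. This compact set is thus asymptotically stable in $\Omega_M$, and it uniformly attracts some compact neighborhood $N$.

Take $\delta'$ so small that $N$ contains the $\delta'$-neighborhood of $E_M$ in $\Omega_M$. Choose a time $T$ after which all unforced orbits from $N$ are within $\delta'/2$ of $E_M$. If $\sup|\omega|$ is small, a forced orbit that is in $N$ at time $t$ is within $\delta'$ of $E_M$ throughout $[t+T,t+2T]$. By induction, it remains so forever.

By (a), the limit points of such an interior orbit contain no inconsistent sellers. The only point of $E_M$ without them is the MN equilibrium. Compactness now gives (b) for sufficiently small $\delta'$.

#### Trust without a cooperative equilibrium

Restrict $Q$ in (17) to $[1/2,2]$, and keep each $\lambda_i$ at its value for $\alpha=1$. At $\alpha=1$, each $\log\xi_i$ never increases, and it falls by at least a fixed amount over every interval of length $L$.

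By uniform continuous dependence on $\alpha$, for $\alpha$ near 1 it still falls over each such interval, and it rises by at most $\log2$ within one. Hence $x_i(t)\le2\xi_i(0)$ for both inconsistent strategies.

The variables $x_{\rm C}/(x_{\rm C}+x_{\rm D})$ and $y$ then obey the unforced image-scoring equations for C and D, up to a perturbation of order $\sup|\omega|+(1-\alpha)+\max_i\xi_i(0)$. In those equations, all eigenvalues at the MN equilibrium have negative real parts. Orbits that start close enough to it therefore remain within $\delta$ under all sufficiently small perturbations. ∎

## Discussion

Allowing sellers to manage their reputations changes what a reputation system must do. Buyers avoid a label only if its holders cheat, whereas cheating is deterred only if buyers avoid some label. Theorem 1 shows that, for ordered systems and buyers who do not prefer lower scores, these requirements are compatible only if $R\ge1$. For binary systems with small errors, Theorem 2 identifies the rules that work, much as the leading eight do for the donation game [16].

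That trust is easier to lose than to gain is a familiar observation in psychology [17]. In our binary systems, it is what makes trust stable. The parameters $\alpha$ and $\beta$ can also be read as the probabilities that bad and good ratings are posted. Equilibrium cooperation then fails whenever dissatisfied buyers are more often silent than satisfied ones, a bias that has been reported on eBay [18].

The unraveling behind Theorem 1(b) was identified for bounded records by Bhaskar and Thomas [11]. Our version covers all ordered deterministic scores and concerns dynamic stability. Identity (7) explains why a mixed equilibrium can nevertheless be stable in an asymmetric game, as observed in [3]. Because scores change only upon a sale, buyers respond to both $m$ and $\dot m$. Such derivative terms are known to stabilize learning in games [19].

The system in Theorem 3 uses the ideas of statistical review [20] and of hiding past ratings [11, 12]. The proof also uses standard properties of the replicator dynamics concerning dominated strategies [21] and regret [22]. Its new content is dynamic: the market attains nearly full cooperation without equilibrium beliefs and without any seller type being protected from selection. The threshold on $\theta$ in [3] also disappears.

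Consistent behavior has previously been explained by social monitoring [23], and behavioral types have been shown to survive selection in bargaining [24]. Theorem 4 gives a different mechanism, related to the role of nonlinear responses to fluctuations in ecology [25]. A seller who mixes honesty and cheating spends disproportionately long in whichever mode currently sells more slowly. It earns a harmonic mean, whereas a mixture of consistent sellers earns an arithmetic mean. This argument does not cover sellers who adjust to market conditions.

Our study has several limitations. We proved that $R>1$ suffices only for binary systems, and we have not classified the larger systems that support stable trust. The system in Theorem 3 is calibrated to the error rates and has many hidden scores. It relies on long trading histories, so a version with finite lifetimes would be valuable. Finally, scoring is costless, as in [3]. Theorem 3 reduces the problem of costly scoring to that of maintaining some positive fraction of attentive raters, but it does not explain how that fraction is maintained.
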